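# On the empirical spread rate and the speed of a finite population

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonparametric spread rate estimator is finite for every sample of $n$ dispersal distances, even if the rate it was built to estimate is infinite. We compare it with the speed of a branching random walk in which the number of children is positive and bounded and only the $N$ foremost individuals survive. Speeds are measured from the mean displacement. Uniformly over all nondegenerate kernels with a finite mean, the expected estimate is asymptotically at least this speed if $N\log n/n\to0$, at most this speed if $N\log n/n\to\infty$, and of the same order if $N=\lceil n/\log n\rceil$. No other order of $N$ has the last property. We also give a necessary and sufficient condition for ratio consistency, which stretched exponential and lognormal kernels satisfy.

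*MSC:* primary 62G05; secondary 60J80, 62G20

*Keywords:* Empirical moment generating function; Branching random walk; Selection; Fat tails; Bootstrap

## 1. Introduction and results

An invading population which grows by a factor $R_0>1$ at low density, has no Allee effect, and disperses by steps $X$ with distribution function $F$, is predicted by the integrodifference model to spread at the rate

$$c_0=\inf_{t>0}\frac1t\log(R_0M(t)),\qquad M(t)=Ee^{tX}$$

(Weinberger, 1982). Given independent observations $X_1,\dots,X_n$ from $F$, Clark et al. (2001a) proposed the estimator

$$\hat c_n=\inf_{t>0}Z_n(t),\qquad Z_n(t)=\frac1t\log(R_0M_n(t)),\qquad M_n(t)=\frac1n\sum_{1\le i\le n}e^{tX_i}.$$

They obtained its consistency and limit distributions when the infimum defining $c_0$ is attained in the interior of the domain of $M$.

Kernels fitted to field data often have fat tails, and then $c_0=\infty$ (Kot et al., 1996). Nevertheless $\hat c_n$ is always finite. We ask whether this number is the speed of any population, when nothing is assumed about $F$ beyond a finite mean. Our answer is that a finite sample corresponds to a finite population, with $n$ observations matching about $n/\log n$ individuals.

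We use the standard model of a front with finitely many members. Start with $N$ individuals at the origin. In each generation every individual is replaced by a random number $\nu$ of children, and each child is displaced from its parent according to $F$. All these variables are independent. Only the $N$ rightmost children survive. Throughout the paper we assume that

$$1\le\nu\le B\ \text{ for some integer }B,\qquad E\nu=R_0>1,\tag{1.1}$$

and

$$F\text{ is nondegenerate and has a finite mean }\mu.\tag{1.2}$$

If $Y_s$ is the rightmost position in generation $s$, then $Y_s/s$ converges almost surely to a constant $v_N\in(\mu,\infty)$.

Clark et al. (2001b) argued that discrete individuals spread at a finite rate even under fat-tailed dispersal, and they estimated this rate by a different method, based on extreme dispersal events. The known asymptotics of $v_N$ concern a fixed law with a specified type of tail. For light tails Bérard and Gouéré (2010) proved the prediction of Brunet and Derrida (1997) that $c_0-v_N$ is of order $(\log N)^{-2}$, and Mallein (2015) treated reproduction laws with a stable spine. Bérard and Maillard (2014) found the asymptotics for nonnegative steps with regularly varying tails (cf. also Penington et al., 2022), and asked what happens between light and polynomial tails. As far as we recall, stretched exponential tails are studied in the Bath doctoral thesis of Talyigás, which we have not consulted. We know of no earlier comparison of $v_N$ with $\hat c_n$, and of no approximation of $v_N$ which is uniform in $F$.

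The constants $A$, $C$, $C_\theta$ below depend only on the law of $\nu$ and on the indicated parameters. **They do not depend on $F$.** The values of $C$ and $C_\theta$ may change from line to line. Our first result shows that a population much smaller than $n/\log n$ is hardly faster than the expected estimate.

**Theorem 1.1.** *If (1.1) and (1.2) hold, and $n,N,k$ are positive integers with $n\ge BNk$, then*

$$v_N-\mu\le\Big(1+\frac{\log N}{k\log R_0}\Big)(E\hat c_n-\mu).\tag{1.3}$$

Equality holds if $N=k=1$ and $\nu\equiv B=n$. Next we show that a population much larger than $n/\log n$ nearly attains the estimate.

**Theorem 1.2.** *Assume (1.1) and (1.2). For every $\varepsilon>0$ there is $A=A(\varepsilon)$ such that*

$$E(\hat c_n-v_N)^+\le\varepsilon(v_N-\mu)\qquad\text{if }n\ge A\text{ and }N\ge An/\log n.\tag{1.4}$$

*If $0<\theta<1$ and $2\le n\le N^\theta$, then*

$$E(\hat c_n-v_N)^+\le\frac{C_\theta}{\log n}(v_N-\mu).\tag{1.5}$$

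At the dividing scale $N(n)=\lceil n/\log n\rceil$ the two quantities always have the same order. Let

$$r_{n,N}(F)=\frac{E\hat c_n-\mu}{v_N-\mu}.$$

**Theorem 1.3.** *If (1.1) and (1.2) hold and $n\ge C$, then $1/C\le r_{n,N(n)}(F)\le C$.*

Theorems 1.1 and 1.2 also bound the error of a single estimate. Let $N_-=\lfloor n/(A\log n)\rfloor$ and $N_+=\lceil An/\log n\rceil$. If $A=A(\varepsilon)$ is large enough and $n\ge n_0(\varepsilon)$, then for every $F$ satisfying (1.2),

$$E|\hat c_n-v_{N(n)}|\le2(v_{N_+}-v_{N_-})+3\varepsilon(v_{N_+}-\mu).\tag{1.6}$$

For a fixed kernel this leads to an exact criterion. Let $U(x)=F^{-1}(1-1/x)$, $x>1$.

**Theorem 1.4.** *If (1.1) and (1.2) hold, then the following are equivalent:*

(i) $(\hat c_n-\mu)/(v_{N(n)}-\mu)\to1$ *in probability;*

(ii) *the same convergence holds in $L^1$;*

(iii) $(v_{2N}-\mu)/(v_N-\mu)\to1$.

*They are satisfied if $c_0<\infty$, and also if $U$ is unbounded and slowly varying at infinity.*

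The last condition covers stretched exponential and lognormal kernels. For these kernels $c_0=\infty$, and yet $\hat c_n$ is ratio consistent for $v_{N(n)}$.

Finally, the scale $n/\log n$ cannot be changed and the rate in (1.5) cannot be improved.

**Theorem 1.5.** *Assume (1.1), and let $F$ range over the laws satisfying (1.2). If $n,N\ge C$, then*

$$\sup_Fr_{n,N}(F)\ge\frac{n}{CN\log n},\qquad\inf_Fr_{n,N}(F)\le\frac{Cn}{N\log n}.\tag{1.7}$$

*If $0<\theta<1$, $n\ge C_\theta$ and $N=\lceil n^{1/\theta}\rceil$, then*

$$\sup_Fr_{n,N}(F)\ge1+\frac1{C_\theta\log n}.\tag{1.8}$$

The proofs are given in Section 3.

## 2. Bootstrap

In practice the size $N$ of the front is not determined by the number of observations. Fix $\varepsilon>0$ and a large $N$. Let $m_1$ be the largest integer with $A(\varepsilon)m_1/\log m_1\le N$, and let $m_2=BN\lceil\log N/(\varepsilon\log R_0)\rceil$. Both are of order $N\log N$, and Theorems 1.1 and 1.2 give

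$$\frac{E\hat c_{m_1}-\mu}{1+\varepsilon}\le v_N-\mu\le(1+\varepsilon)(E\hat c_{m_2}-\mu).\tag{2.1}$$

The expectations in (2.1) can be estimated by resampling. Let $F_n$ be the empirical distribution function, and let $\hat c_{m,n}$ be the estimator computed from $m$ independent draws from $F_n$.

**Theorem 2.1.** *If (1.2) holds and $m\ge2$, then*

$$|E(\hat c_{m,n}\mid F_n)-E\hat c_m|\le(1+\log R_0)\frac m{\log m}\int_{-\infty}^\infty|F_n(x)-F(x)|\,dx.$$

The integral also bounds $|\bar X_n-\mu|$, where $\bar X_n$ is the sample mean. It tends to zero almost surely, and its expectation is at most $n^{-1/2}\int(F(1-F))^{1/2}dx$. Hence for fixed $N$ both ends of (2.1) are estimated consistently. If the last integral is finite, the error is $O_P(Nn^{-1/2})$. Thus choosing the resample size amounts to choosing the population size.

## 3. Proofs

Let $\lambda=\log R_0$. We construct all populations from the same independent variables $\nu_{s,i}$ and $X_{s,i,l}$, $l\le B$. The $i$th individual from the right in generation $s-1$ has $\nu_{s,i}$ children, with displacements $X_{s,i,1},X_{s,i,2},\dots$. If there are fewer than $N$ children, all survive. The individual of rank 1 is called the *leader*.

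This construction is monotone, as in Bérard and Gouéré (2010, Lemma 1). If one population has at least as many members as another in every half-line $[x,\infty)$, then matching children with equal indices shows that this remains true. In particular $v_N$ is nondecreasing in $N$. Moving everybody to the leader can only help, so the subadditive ergodic theorem gives, for $N$ initial individuals at the origin,

$$v_N=\lim_{s\to\infty}Y_s/s=\inf_{s\ge1}EY_s/s\quad\text{a.s.}\tag{3.1}$$

**Proof of Theorem 1.1.** We let the sample drive the population, using the first $BNk$ observations as the $X_{s,i,l}$ with $s\le k$. Let $M^{(s)}$ be the empirical moment generating function of the $BN$ observations assigned to generation $s$. Let $\mathcal G$ be generated by the empirical distributions of these $k$ blocks and by the unused observations. Given $\mathcal G$, the blocks are independent and each is in uniformly random order.

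Let $S_s$ be the sum of $e^{ty}$ over the positions $y$ in generation $s$. Selection only removes terms, so the expectation of $S_s$ given $\mathcal G$ and the past is at most $R_0M^{(s)}(t)S_{s-1}$. Since $e^{tY_k}\le S_k$, Jensen's inequality yields

$$tE(Y_k\mid\mathcal G)\le\log N+k\lambda+\sum_{1\le s\le k}\log M^{(s)}(t).$$

Now $F_n$ is $\mathcal G$-measurable and $E(M^{(s)}(t)\mid F_n)=M_n(t)$. Using Jensen's inequality again, and then $\log M_n(t)\ge t\bar X_n$, we get

$$\frac{E(Y_k\mid F_n)}k-\bar X_n\le\frac{\lambda+k^{-1}\log N+\log M_n(t)-t\bar X_n}t\le\Big(1+\frac{\log N}{k\lambda}\Big)(Z_n(t)-\bar X_n).$$

We take the infimum over rational $t>0$, take expectations and apply (3.1). □

For the converse we compare both $\hat c_n$ and $v_N$ with the spread rate of a truncated kernel, following the cutoff idea of Brunet and Derrida (1997). Until the end of the proof of Theorem 1.4 we assume, by translation, that $\mu=0$. Let $d=EX^+=EX^->0$.

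We write every displacement and observation as $X=U(W)$, where $P\{W>x\}=1/x$ for $x\ge1$. Let $\bar U(x)=E(X\mid W>x)$, so that $\bar U(x)\ge\max(U(x),0)$. For $w\ge2R_0$ define

$$X^{(w)}=U(\min(W,w)),\qquad\Lambda_w(t)=\log Ee^{tX^{(w)}},\qquad\kappa_w(t)=t\Lambda_w'(t)-\Lambda_w(t),$$

$$Z^{(w)}(t)=\frac{\lambda+\Lambda_w(t)}t,\qquad c(w)=\inf_{t>0}Z^{(w)}(t).$$

The function $c(w)$ is nondecreasing. From $d\ge U(2)^-/2$ and the convexity of $\Lambda_w$ we obtain

$$U(w)\ge-2d,\qquad\Lambda_w'(t)\ge\frac{\Lambda_w(t)}t\ge EX^{(w)}\ge-2d,\qquad\frac\lambda t\le Z^{(w)}(t)+2d.\tag{3.2}$$

Also,

$$Z^{(w)}(t)=\Lambda_w'(t)+\frac{\lambda-\kappa_w(t)}t,\qquad(Z^{(w)})'(t)=\frac{\kappa_w(t)-\lambda}{t^2}.\tag{3.3}$$

**Lemma 3.1.** *The sequence $Y_s$ is a submartingale, and $d\le Cv_N$. If the population starts with $j\le N$ individuals at the origin, then*

$$EY_k\le(k+Cj^2)v_N.\tag{3.4}$$

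**Proof.** The increment $Y_s-Y_{s-1}$ is at least the largest displacement among the leader's children. Its conditional mean is therefore at least $P\{\nu\ge2\}E\max(X_1,X_2)\ge P\{\nu\ge2\}d$. This proves the first two claims.

Start now with one individual, and let $\sigma$ be the first generation with at least $j$ members. The size never decreases, and before $\sigma$ it increases at each step with probability at least $P\{\nu\ge2\}$. Thus $E\sigma\le Cj$. The leftmost position at time $\sigma$ is at least $-\sum_{s\le\sigma}\sum_{i\le j,\,l\le B}X_{s,i,l}^-$, whose mean is at least $-Cj^2d$ by Wald's identity.

At time $\sigma$ keep $j$ individuals, move them to the leftmost position, run $k$ more generations, and then keep only the leader. Repeating this gives independent, identically distributed cycles. By monotonicity, (3.1) and the law of large numbers, $(k+E\sigma)v_N\ge EY_k-Cj^2d$, with $Y_k$ as in (3.4). This implies (3.4). □

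We call $h$ an *$(a,g,H)$-profile* if $h$ is nondecreasing, $h=0$ on $(-\infty,0)$, $1\le h\le H$ on $[0,\infty)$, and

$$R_0Eh(y+X-a)\ge e^gh(y)\qquad\text{for all }y.$$

Profiles play the role of the subsolutions in Weinberger (1982). We need a bound on $H$ which does not involve $F$.

**Lemma 3.2.** *Let $w\ge2R_0$, $t>0$, $0<\eta\le1$ and $\kappa=\kappa_w(t)\le\lambda$. There is a $(\Lambda_w'(t)-\eta/t,\ \lambda-\kappa-\eta,\ H)$-profile with $H=e^{C_0/\eta}w\log w$, where $C_0$ depends only on $R_0$.*

**Proof.** Let $\xi=t(X^{(w)}-\Lambda_w'(t))$, and let $Q$ be the probability measure with density $e^{\xi+\kappa}$. Then $E_Q\xi=0$ and $E_Qe^{-\xi}=e^\kappa\le R_0$. Since $Q\{W>w\}\le1$ and $\kappa\ge0$, we have $\xi\le\log w$. With $\Delta=4R_0/\eta$ we also have

$$E_Q|\xi|=2E_Q\xi^-\le2R_0,\qquad E_Q(-\xi-\Delta)^+\le R_0e^{-\Delta}.\tag{3.5}$$

Put $z_1=\log w+2\Delta$, $D=z_1+2\Delta$ and $L=z_1/(2\Delta)\ge1$. The function $\phi(z)=(\min\{z,L(D-z)\})^+$ is a tent on $[0,D]$ with its peak at $z_1$. We claim that

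$$E_Q\phi(z+\xi)\ge(1-\eta/2)\phi(z)\ge e^{-\eta}\phi(z)\qquad\text{for }z\le D-1.\tag{3.6}$$

If $z\le\Delta$, then $\phi(z+\xi)=(z+\xi)^+$ and Jensen's inequality applies. If $\Delta\le z\le D-\Delta$, concavity on $[0,D]$ gives $\phi(z+\xi)\ge\phi(z)(1-|\xi|/\Delta)$, and we use (3.5). If $D-\Delta\le z\le D-1$, we use $\phi(y)\ge L(D-y)-(L+1)(z_1-y)^+$ and (3.5) to get

$$E_Q\phi(z+\xi)\ge\phi(z)-2LR_0e^{-\Delta}.$$

Here $\phi(z)\ge L$ and $2R_0e^{-\Delta}\le\eta/2$, so (3.6) is proved.

Let $h_0(z)=\sup_{y\le z}e^y\phi(y)$. This function equals $e^z\phi(z)$ for $z\le D-1$ and is constant afterwards. For $z\le D-1$,

$$R_0Eh_0(z+\xi)\ge e^{\lambda-\kappa}e^zE_Q\phi(z+\xi)\ge e^{\lambda-\kappa-\eta}h_0(z),$$

and by monotonicity the inequality between the outer terms holds for all $z$.

Define $h(y)=I\{y\ge0\}h_0(ty+\eta)/h_0(\eta)$. Then $h_0(ty)\le h_0(\eta)h(y)\le h_0(ty+\eta)$ for all $y$. Since $X\ge X^{(w)}$,

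$$R_0Eh\big(y+X-\Lambda_w'(t)+\eta/t\big)\ge\frac{R_0Eh_0(ty+\eta+\xi)}{h_0(\eta)}\ge e^{\lambda-\kappa-\eta}h(y).$$

Finally, $\sup h\le Le^D/\eta\le e^{C_0/\eta}w\log w$. □

In the next lemma the population advances and multiplies along a profile, and then waits for one long jump. The alternation of growth and long jumps, and with it the scale $N\log N$, appears in Bérard and Maillard (2014).

**Lemma 3.3.** *Let $h$ be an $(a,g+2\eta,H)$-profile, where $g\ge0$ and $0<\eta\le1$. Let $j,k,r$ be positive integers with $2H/\eta\le j\le N$, and let $x\ge2$. Put $j_s=\min(N,je^{gs})$ and*

$$q=\sum_{0\le s<k+r}\exp\Big(-\frac{\eta^2j_s}{8BH}\Big),\qquad p=\Big(1-q-\exp\Big(-\frac{rj_k}{2Hx}\Big)\Big)^+.$$

*Then*

$$(k+r+Cj^2)v_N\ge(1-q)ka^+-(k+r)a^-+p\bar U(x).\tag{3.7}$$

**Proof.** Start with $j$ individuals at the origin. Give an individual at $y$ in generation $s$ the weight $h(y-as)$. Suppose that generation $s$ has total weight at least $j_s$, as it does for $s=0$. The individuals other than the leader then weigh at least $j_s-H\ge(1-\eta/2)j_s\ge e^{-\eta}j_s$. At least $j_s/(2H)$ of them lie in $[as,\infty)$, and so does the leader.

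The total weight of the children of the nonleaders, before selection, is a sum of independent variables in $[0,BH]$ with mean at least $e^{g+\eta}j_s$. Call step $s+1$ a *failure* if this sum is less than $e^gj_s$. By Chernoff's bound, its conditional probability is at most $\exp(-\eta^2j_s/(8BH))$.

If the step is not a failure, generation $s+1$ has weight at least $j_{s+1}$. Indeed, either all children of positive weight survive, or there are $N$ survivors, each of weight at least 1.

For $s\ge k$, call step $s+1$ a *success* if the first child of some nonleader in $[as,\infty)$ has $W>x$. Let $\sigma$ be the first step that is a failure or a success, with $\sigma=k+r$ if there is none up to that time. Let $J$ be the event that step $\sigma$ is a success. Then $P\{\sigma>k\}\ge1-q$ and $P(J)\ge p$.

On $J$, the difference $Y_\sigma-a(\sigma-1)$ is at least the displacement of the first successful child, whose conditional mean is $\bar U(x)$. On $J^c$ it is at least $X_{\sigma,1,1}$. Failure and success do not involve the leader's children, so $X_{s,1,1}$ is independent of $\{\sigma=s\}\cap J^c$, and this term has mean zero. Optional stopping gives

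$$EY_{k+r}\ge EY_\sigma\ge aE(\sigma-1)+p\bar U(x).$$

Now (3.7) follows from (3.4). □

In proving Lemmas 3.4–3.6 we may assume that $F$ is continuous. Indeed, convolution with the uniform law on $[-\zeta,\zeta]$ preserves the mean and changes $U$ by at most $\zeta$. It therefore changes all speeds and estimators by at most $\zeta$, and we can let $\zeta\to0$, since the constants do not depend on $F$.

For continuous $F$, the largest value of $X^{(w)}$ has probability $1/w$. Hence $\kappa_w$ increases continuously from $0$ to $\log w>\lambda$, and $Z^{(w)}$ attains its minimum where $\kappa_w=\lambda$.

**Lemma 3.4.** *If $N\ge C$, then*

$$\bar U(x)\le C(\log x+x/N)v_N\qquad\text{for }2\le x\le N^2.\tag{3.8}$$

*If $0<\theta<1$ and $N\ge C_\theta$, then*

$$c(N^\theta)\le(1+C_\theta/\log N)v_N.\tag{3.9}$$

**Proof.** Let $a=-d/(1-e^{-\lambda/4})$. By Markov's inequality, the indicator of $[0,\infty)$ is an $(a,3\lambda/4,1)$-profile. Apply Lemma 3.3 with $g=\eta=\min(\lambda/4,1)$, $k=\lceil g^{-1}\log x\rceil$ and $r=\lceil4(1+x/N)\rceil$. If $j$ is a large constant and $N\ge C$, then $q\le1/4$. Since $j_k\ge\min(N,x)$, we get $p\ge3/4-e^{-2}>1/2$. As $|a|\le Cv_N$, this proves (3.8).

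Next let $w=N^\theta$ and $\eta=2C_0/((1-\theta)\log N)$. Choose $t$ with $\kappa_w(t)=\lambda-3\eta$. Lemma 3.2 gives an $(a,2\eta,H)$-profile with $a=\Lambda_w'(t)-\eta/t$ and $H\le N^{(1+\theta)/2}\log N$. Apply Lemma 3.3 with $g=0$, $j=N$, $k=N^3$ and $r=1$, dropping the last term of (3.7). For large $N$ we have $q\le1/N$, and hence $a\le(1+C/N)v_N$. By (3.2) and (3.3),

$$Z^{(w)}(t)=a+\frac{4\eta}t\le a+\frac{4\eta}\lambda\big(Z^{(w)}(t)+2d\big).$$

Thus $c(w)\le Z^{(w)}(t)\le(1+C_\theta/\log N)v_N$. □

**Lemma 3.5.** *For every $\varepsilon>0$ there are $\delta=\delta(\varepsilon)\in(0,1]$ and $N_0(\varepsilon)$ such that*

$$c(\delta N\log N)\le(1+\varepsilon)v_N\qquad\text{for }N\ge N_0(\varepsilon).$$

**Proof.** It suffices to obtain the factor $1+C\varepsilon$ for small $\varepsilon$, with $C$ independent of $\varepsilon$. We choose $\delta$ below and then take $N$ large. Let $w=\delta N\log N$, $w_1=N^{1/2}$ and $c_1=c(w_1)$, and let $t_1$ minimize $Z^{(w_1)}$. By (3.2) and (3.9),

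$$-2d\le c_1\le(1+\varepsilon)v_N,\qquad1/t_1\le Cv_N.$$

Since $E\exp\{t_1(X^{(w_1)}-c_1)\}=1/R_0<1$, we have $t_1(U(x)-c_1)\le\log x$ for $1<x\le w_1$. Put

$$\gamma=\max\Big\{\frac1{t_1},\ \sup_{w_1\le x\le w}\frac{U(x)-c_1}{\log x}\Big\},\qquad t=\frac{1-\varepsilon}\gamma<t_1.$$

Then $1/t\le Cv_N$ by (3.8), and $\exp\{t(X^{(w)}-c_1)\}\le W^{1-\varepsilon}$. For $2R_0\le K\le w_1$ it follows that

$$\frac1{R_0}\le Ee^{t(X^{(w)}-c_1)}\le Ee^{t(X^{(K)}-c_1)}+\frac{K^{-\varepsilon}}\varepsilon,$$

where the first inequality holds because $Z^{(w)}(t)\ge c_1$. For a large constant $K=K(\varepsilon)$ we conclude that $\Lambda_w(t)\le\Lambda_K(t)+\varepsilon$, and so $c(w)\le Z^{(K)}(t)+C\varepsilon v_N$. It remains to show that

$$Z^{(K)}(t)\le(1+C\varepsilon)v_N.\tag{3.10}$$

Let $\kappa=\kappa_K(t)$. Integrating (3.3) over $[t,t_1]$ and using $Z^{(K)}(t_1)\le c_1$, we get

$$Z^{(K)}(t)\le c_1+(\lambda-\kappa)(1/t-1/t_1).$$

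This proves (3.10) if $\gamma=1/t_1$ or $\lambda-\kappa\le4\varepsilon$.

Otherwise $g=\lambda-\kappa-3\varepsilon$ lies in $[\varepsilon,\lambda]$, and there is $x\in[w_1,w]$ with $U(x)-c_1\ge(1-\varepsilon)\gamma\log x$. Lemma 3.2, applied at level $K$, gives an $(a,g+2\varepsilon,H)$-profile with $a=\Lambda_K'(t)-\varepsilon/t$ and $H=H(\varepsilon)$. Since $t$ lies to the left of the minimizer of $Z^{(K)}$, we have $-2d\le\Lambda_K'(t)\le c(K)\le c_1$. Hence $|a|\le Cv_N$.

Apply Lemma 3.3 with $\eta=\varepsilon$,

$$k=\lceil g^{-1}\log x\rceil,\qquad r=\lceil2H(1+x/N)\log(1/\varepsilon)\rceil.$$

For a large constant $j=j(\varepsilon)$ and large $N$ we have $q\le\varepsilon$ and $p\ge1-2\varepsilon$. Moreover $k\ge(\log N)/(2\lambda)$ and $x/N\le\delta\log N$. We can therefore choose $\delta=\delta(\varepsilon)$ so that $r+Cj^2\le\varepsilon k$ for large $N$. Dividing (3.7) by $k$ and using $\bar U(x)\ge(1-\varepsilon)\gamma\log x-2d$, we obtain

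$$(1+C\varepsilon)v_N\ge a+g\gamma\ge\Lambda_K'(t)+\frac{\lambda-\kappa}t-C\varepsilon v_N.$$

By (3.3) this gives (3.10). □

We now return to the sample. As a function of the data vector, the estimator is monotone and positively homogeneous. It is also subadditive, by Hölder's inequality with $1/t=1/t'+1/t''$. These are the coherence properties of the entropic value-at-risk (Ahmadi-Javid, 2012). Let $\hat c_n^{(w)}\le\hat c_n$ be the estimator computed from $X_1^{(w)},\dots,X_n^{(w)}$.

**Lemma 3.6.** *If $n\ge2$ and $w\ge\max(2R_0,n^{1/2})$, then*

$$E(\hat c_n^{(w)}-c(w))^+\le\frac C{\log n}(c(w)+2d)\tag{3.11}$$

*and*

$$E(\hat c_n-\hat c_n^{(w)})\le\frac C{\log n}\min\Big(1,\frac nw\Big)\{\bar U(\max(n,w))-U(w)\}.\tag{3.12}$$

**Proof.** Let $t$ minimize $Z^{(w)}$, let $V_i=\exp\{tX_i^{(w)}-\Lambda_w(t)\}$, and let $\bar V$ be their average. Then $EV_1=1$, $EV_1\log V_1=\lambda$, and

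$$\hat c_n^{(w)}-c(w)\le t^{-1}\log\bar V\le t^{-1}|\bar V-1|.$$

Truncation at $n^{1/2}$ gives

$$E|\bar V-1|\le2E(V_1I\{V_1>n^{1/2}\})+n^{-1/4}\le\frac{4(\lambda+1)}{\log n}+n^{-1/4}.$$

Together with (3.2), this proves (3.11).

Let $T=\max_i(X_i-U(w))^+$, and let $\ell$ be the number of $i\le n$ with $W_i>w$. By subadditivity, $\hat c_n-\hat c_n^{(w)}$ is at most the estimator computed from the $(X_i-U(w))^+$. This is zero if $T=0$. Otherwise we take $t=(\log n)/(2T)$ and get

$$\hat c_n-\hat c_n^{(w)}\le\frac{2T}{\log n}(\lambda+\ell n^{-1/2}).$$

Now $T$ is a function of $\max_iW_i$, and $E(\ell\mid\max_iW_i)\le1+n/w\le2n^{1/2}$. So the left side of (3.12) is at most $C\,ET/\log n$. With $u=\max(n,w)$,

$$ET\le U(u)-U(w)+nE(X-U(u))^+=U(u)-U(w)+\frac nu(\bar U(u)-U(u)),$$

which gives (3.12). □

**Proof of Theorem 1.2.** We use

$$E(\hat c_n-v_N)^+\le(c(w)-v_N)^++E(\hat c_n^{(w)}-c(w))^++E(\hat c_n-\hat c_n^{(w)}).\tag{3.13}$$

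Take $w=\delta N\log N$, with $\delta=\delta(\varepsilon/2)$ from Lemma 3.5. If $A$ is large, the conditions in (1.4) imply $N\ge N_0$ and $w\ge n$. By Lemmas 3.5 and 3.6 and (3.8), the right side of (3.13) is at most

$$\Big(\frac\varepsilon2+\frac C{\log n}+\frac{Cn}{\delta N\log n}\Big)v_N,$$

where we may assume $\varepsilon\le1$. This is at most $\varepsilon v_N$ for large $A$.

For (1.5) take $w=N^{(1+\theta)/2}$. If $N\ge C_\theta$, each term in (3.13) is at most $C_\theta v_N/\log n$ by Lemmas 3.4 and 3.6. For bounded $N$ we use $E\hat c_n^+\le E\max_iX_i^+\le nd\le Cnv_N$. □

**Proof of Theorem 1.3.** Let $N=N(n)$. The lower bound is (1.3) with $k=\lfloor n/(BN)\rfloor\ge(\log n)/(2B)$. For the upper bound take $w=n^{1/2}\le N^{2/3}$. Lemma 3.4 gives $c(w)\le2v_N$ and $\bar U(n)-U(w)\le Cv_N\log n$. Now apply Lemma 3.6. □

**Proof of (1.6) and Theorem 1.4.** For large $A$ and $n$, Theorem 1.1 gives $E\hat c_n\ge(1-\varepsilon)v_{N_-}$. By (1.4),

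$$E|\hat c_n-v_{N_+}|=2E(\hat c_n-v_{N_+})^++v_{N_+}-E\hat c_n\le v_{N_+}-v_{N_-}+3\varepsilon v_{N_+}.$$

Since $v_{N_-}\le v_{N(n)}\le v_{N_+}$, we get (1.6). Under (iii) we have $v_{N_+}/v_{N_-}\to1$ for each fixed $A$, so (ii) follows. Clearly (ii) implies (i).

Assume (i). For large $N$ choose $n$ with $N(n)=2N$, and let $w=\delta(\varepsilon)N\log N$. The event $\{\max_{i\le n}W_i\le w\}$ has probability tending to $e^{-2/\delta}>0$, and on it $\hat c_n=\hat c_n^{(w)}$. By Lemma 3.5 and (3.11), $P\{\hat c_n^{(w)}>(1+2\varepsilon)v_N\}\to0$. Hence (i) forces $\limsup v_{2N}/v_N\le1+2\varepsilon$, which proves (iii).

The first moment bound $tEY_s\le\log N+s\log(R_0M(t))$ shows that $v_N\le c_0$. So (iii) holds if $c_0<\infty$.

Finally, let $U$ be unbounded and slowly varying. For small $\varepsilon$ put $n=2BN\lceil\log(2N)/(\varepsilon\lambda)\rceil$ and $w=\delta(\varepsilon)N\log N\le n$. Theorem 1.1 and Lemmas 3.5 and 3.6 give

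$$v_{2N}\le(1+\varepsilon)^2v_N+\frac C{\log n}\{v_N+\bar U(n)-U(w)\}.$$

By Karamata's theorem (Bingham et al., 1987, Proposition 1.5.10), $\bar U(x)=x\int_x^\infty U(y)y^{-2}dy\sim U(x)$. Since $n/w$ is bounded, $\bar U(n)-U(w)=o(\bar U(w))$, and this is $o(v_N\log N)$ by (3.8). Thus (iii) holds. □

For the last two proofs we drop the assumption $\mu=0$. The spread rate of the Bernoulli law with mean $p\in(0,1)$ is $b(p)=\inf_{t>0}t^{-1}\{\lambda+\log(1+p(e^t-1))\}$. It satisfies

$$\min\Big(1,\frac\lambda{\log(1/p)}\Big)\le b(p)\le\frac{\lambda+1}{\log(1/p)}.\tag{3.14}$$

The upper bound follows by taking $t=\log(1/p)$, and the lower bound from $1+p(e^t-1)\ge\max(1,pe^t)$. Writing $\hat c(x)$ for the estimator computed from $x\in\mathbb R^m$, the coherence properties give

$$|\hat c(x)-\hat c(y)|\le b(1/m)\sum_{1\le i\le m}|x_i-y_i|.\tag{3.15}$$

**Proof of Theorem 1.5.** We use Bernoulli laws. If $p=1/n$, then $E\hat c_n\ge(1-e^{-1})b(1/n)$, while $v_N\le EY_1\le BN/n$. This gives the first part of (1.7). If $p=N^{-2}$, then $E\hat c_n\le npb(1/n)$ by (3.15). Applying (3.8) to $X-p$ with $x=N^2$ gives $v_N-p\ge1/(CN)$, and the second part follows.

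For (1.8) let $p=n^{-1/2}$, and let $\tau$ be the minimizer in $c_0=b(p)$. By (3.14), $c_0\le C/\log n$. Since $c_0=M'(\tau)/M(\tau)$, we have $(1-p)/M(\tau)=1-c_0$. Thus $\tau c_0=\lambda+\log M(\tau)\le\lambda+1$ for large $n$.

Let $S_s$ be the sum of $e^{\tau y}$ over generation $s$, and let $k=\lceil2\lambda^{-1}\log N\rceil$. At most $N$ members of generation $s+k$ belong to lines that have not moved since time $s$, and each contributes at most $S_s$ to $S_{s+k}$. For the other lines we ignore selection. This gives

$$ES_{s+k}\le\{N+R_0^k(M(\tau)^k-(1-p)^k)\}ES_s\le e^{k\tau c_0}\{N^{-1}+1-(1-c_0)^k\}ES_s.$$

As $kc_0\le C_\theta$, the last braces are at most $e^{-\beta}$ for large $n$, where $\beta=\beta(\theta)>0$. Iteration and Jensen's inequality yield

$$v_N\le c_0-\frac\beta{k\tau}\le c_0\Big(1-\frac1{C_\theta\log n}\Big).$$

On the other hand, let $\rho=1-n^{-1/6}$. By Chebyshev's inequality, $\bar X_n\ge\rho p$ with probability at least $\rho$. On this event $M_n(t)\ge M(t)^\rho$ for all $t>0$, so $\hat c_n\ge\rho c_0$. Since always $\hat c_n\ge0$, we get $E\hat c_n\ge\rho^2c_0$, and (1.8) follows. □

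**Proof of Theorem 2.1.** Let $\omega_1,\dots,\omega_m$ be independent uniform variables on $(0,1)$, independent of the sample. Apply (3.15) to $x_i=F_n^{-1}(\omega_i)$ and $y_i=F^{-1}(\omega_i)$. Given $F_n$, the mean of $|x_i-y_i|$ is $\int|F_n-F|\,dx$, so the result follows from (3.14). □
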